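# Dense ReLU Neural Networks for Temporal-Spatial Modeling under Preferential Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the mean of $n$ random surfaces, each measured with noise at about $m$ locations. The locations come from an unknown random density that may depend on the surface in an arbitrary way, so pooled least squares estimates the wrong function. Suppose that the surfaces and sampling densities are $s$-smooth, that the region has dimension $D$, and that the mean is a hierarchical composition whose largest ratio of dimension to smoothness is $\kappa$. We prove that the minimax squared error, in the worst case over regular regions, is

$$\frac1n+\max_{k\ge1}\,(nm^k)^{-\frac{2}{2+\kappa_k}},\qquad \kappa_k=\min\Big\{\kappa+\Big(1-\frac1k\Big)\frac Ds,\ \frac Ds\Big\},$$

up to logarithmic factors, whenever $m$ is at least a positive power of $n$. Together with $1/n$, the term $k=1$ is the known rate for exogenous locations. The other terms replace the classical sparse-to-dense transition by a sequence of transitions. A dense ReLU network fitted to a debiased reconstruction of the surfaces attains the rate. For a mean that is only as regular as the surfaces, preferential sampling leaves the classical exponent unchanged. For a compositional mean, it brings back the curse of dimensionality.

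## 1 Introduction

Deep networks can avoid the curse of dimensionality when the regression function is a composition of low-dimensional pieces (Schmidt-Hieber, 2020; Kohler and Langer, 2021). Yan and Yao (2023) established this for repeated measurements. Madrid Padilla et al. (2024) established it for temporal-spatial data and applied it to ozone monitoring.

The last two results require the locations to be independent of the random effect. However, monitors tend to be placed where pollution is high, and patients tend to be seen when they are ill. This is called preferential sampling in spatial statistics (Diggle et al., 2010; Shaddick and Zidek, 2014) and informative observation in longitudinal studies. The usual remedies specify how the locations depend on the field.

In this paper, we determine how accurately the mean can be estimated without such a specification, and how much of the advantage of deep networks survives. We have not found this rate in the literature, even for a Hölder mean on an interval.

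### 1.1 Temporal-Spatial Model with Preferential Sampling

At each time $i\le n$ we observe $m_i\asymp m$ pairs

$$y_{ij}=f^*(x_{ij})+\gamma_i(x_{ij})+\epsilon_{ij},\qquad x_{ij}\sim\lambda_i\,d\mu. \tag{1}$$

Here $\mu$ is a known probability measure on a region $\mathcal X\subseteq[0,1]^d$, and it also defines the loss. It may be uniform on the cube, on a manifold, or on a finite list of candidate sites. The spatial noise $\gamma_i$ and the sampling density $\lambda_i$ are random and unobserved, and the dependence between them is unrestricted. We call $Z_i=f^*+\gamma_i$ the surface at time $i$.

If the pairs $(\gamma_i,\lambda_i)$ are identically distributed, the population least squares criterion is minimized by $f^*+\mathbb E(\lambda_i\gamma_i)/\mathbb E\lambda_i$. This bias does not decrease with $n$ or $m$.

### 1.2 Summary of Results

**Beyond Exogenous Designs: The Minimax Rate.** Theorems 1 and 2 give the upper and lower bounds behind the rate in the abstract. The $k$th term arises from confounding that is revealed by $k$ measurements taken close together at the same time. Every term with $2\le k\le\lceil D/(s\kappa)\rceil$ dominates for some range of $m$. In particular, the parametric rate begins at

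$$m= n^{\max\{\kappa/2,\ \kappa/4+D/(8s)\}},$$

compared with $m=n^{\kappa/2}$ for exogenous locations. The upper bound allows arbitrary temporal dependence in the fields, and it allows sampling densities that react to past data.

**The Curse of Dimensionality and Manifold Data.** However simple the composition is, no estimator has risk of smaller order than $(nm^2)^{-4s/D}$. Composition still helps, since it lowers the exponent of the parametric threshold by a factor of up to four. For locations on a manifold, $D$ is the intrinsic dimension.

### 1.3 Notation

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norms and inner product under $\mu$, and $\|\cdot\|_\infty$ for the supremum over $\mathcal X$. For $\alpha=q+\alpha'$ with $q\ge0$ an integer and $\alpha'\in(0,1]$, the norm $\|g\|_{C^\alpha}$ is the maximum of the suprema of the derivatives of order at most $q$ and the $\alpha'$-Hölder constants of those of order $q$. Its domain is $[0,1]^d$ unless indicated. The operator $T_a$ clips to $[-a,a]$.

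Limits are taken as $n\to\infty$, with $m$ depending on $n$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters of the model. The number $B\ge2$ is a fixed constant.

### 1.4 Outline

Section 2 collects the facts about networks that we use. Section 3 presents the estimator and the rates, Section 4 treats manifold data, and Section 5 lists open questions. The proofs are in the Supplementary Material.

## 2 Overview of Fully Connected Neural Networks

Let $\mathcal F(L,r)$ be the class of fully connected ReLU networks with $L$ hidden layers, $r$ neurons per layer and unrestricted weights.

**Definition 1 (Hierarchical composition models; Kohler and Langer, 2021).** Let $\mathcal P\subset[1,\infty)\times\mathbf Z^+$ be finite, and let $\mathcal H(0,\mathcal P)$ consist of the coordinate functions on $[0,1]^d$. The class $\mathcal H(l,\mathcal P)$ consists of the functions $g(f_1,\dots,f_K)$ with $(p,K)\in\mathcal P$, $\|g\|_{C^p(\mathbb R^K)}\le B$ and $f_1,\dots,f_K\in\mathcal H(l-1,\mathcal P)$. We put $\kappa=\max_{(p,K)\in\mathcal P}K/p$.

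For small $\psi>0$, let $W=\psi^{-\kappa/2}$. We use either a wide or a deep architecture, with sufficiently large proportionality constants:

$$L\asymp\log(1/\psi),\ \ r\asymp\sqrt W,\qquad\text{or}\qquad L\asymp\sqrt W\log(1/\psi),\ \ r\asymp1. \tag{2}$$

Two known facts are needed. By Theorem 3 of Kohler and Langer (2021), every $f^*\in\mathcal H(l,\mathcal P)$ admits a network $\bar f\in T_B\mathcal F(L,r)$ with

$$\|\bar f-f^*\|_\infty^2\lesssim\psi. \tag{3}$$

By the pseudo-dimension bound of Bartlett et al. (2019) and Theorem 9.4 of Györfi et al. (2002), for $\eta\le1/4$ the class $T_B\mathcal F(L,r)$ contains an $\eta$-net for $\|\cdot\|_2$ whose log-cardinality is at most

$$CL^2r^2\log(2Lr)\log(1/\eta). \tag{4}$$

## 3 ReLU Dense NN under Preferential Sampling

### 3.1 Main Result

We make four assumptions, concerning the observations, the random fields, the mean and the region.

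**Assumption 1 (Observation model).** There are increasing $\sigma$-fields $\mathcal G_i$ such that $\gamma_i$, $\lambda_i$ and all observations made before time $i$ are $\mathcal G_i$-measurable. Given $\mathcal G_i$, the pairs $(x_{ij},\epsilon_{ij})$, $j\le m_i$, are i.i.d. and satisfy (1). For a constant $\sigma>0$ and all real $u$,
$$\mathbb E(e^{u\epsilon_{ij}}\mid\mathcal G_i,x_{ij})\le e^{\sigma^2u^2/2}.$$

Thus $\lambda_i$ may depend on the past data and on past, present or future fields. Temporal dependence enters the bound only through

$$v_n=\mathbb E\|\bar\gamma\|_2^2,\qquad\bar\gamma=\frac1n\sum_{i=1}^n\gamma_i .$$

For example, $v_n\lesssim1/n$ when the $\gamma_i$ are centered and uniformly bounded with summable $\beta$-mixing coefficients.

**Assumption 2 (Random fields and sampling balance).**

**a.** There are $0<s\le t$ and $\mathcal A\ge2$ such that, almost surely, $\|Z_i\|_{C^s}\le\mathcal A$, $\|\lambda_i\|_{C^t}\le\mathcal A$ and $\lambda_i\ge1/\mathcal A$. The bound $\mathcal A$ may grow with $n$.

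**b.** We have $m\le m_i\le Bm$, and $\ell:=\mathcal A\log(nm)$ satisfies $\log\ell=o(\log m)$.

The central case is $t=s$, which arises when $\lambda_i$ is a smooth transformation of the surface. For bounded $\mathcal A$, part b asks that $m$ exceed every power of $\log n$.

**Assumption 3 (Regularity of $f^*$).** We have $f^*\in\mathcal H(l,\mathcal P)$, where $p\ge s$ and $K\le D$ for all $(p,K)\in\mathcal P$. In particular, $\kappa\le D/s$.

**Assumption 4 (Regular region of dimension $D$).** For each integer $\nu\ge0$ there is a measurable partition $\mathcal Q_\nu$ of $\mathcal X$. Each cell $Q\in\mathcal Q_\nu$ carries a finite-dimensional space $\mathcal V_Q$ of measurable functions, and:

**a.** $\mu(Q)\ge2^{-\nu D}/B$;

**b.** $\sup_Qv^2\le B\mu(Q)^{-1}\int_Qv^2d\mu$ for all $v\in\mathcal V_Q$;

**c.** $\inf_{v\in\mathcal V_Q}\sup_Q|g-v|\le B2^{-\nu\alpha}\|g\|_{C^\alpha}$ for all $g$ and $\alpha\in\{s,t\}$.

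For the uniform measure on the cube, one takes $D=d$, dyadic cubes and polynomials. Lemma S6 gives further examples. Let $\Pi_\nu(x,z)$ be the kernel of the orthogonal projection of $L_2(\mu)$ onto $\bigoplus_{Q\in\mathcal Q_\nu}\mathcal V_Q$. Put $\Delta_\nu=\Pi_\nu-\Pi_{\nu-1}$, with $\Pi_{-1}=0$.

We now define the rate. Let $s_k=s+(k-1)t$ and

$$\kappa_k=\kappa+\min\Big\{\frac{(k-1)D}{s_k},\ \frac{D-\kappa s}{t}\Big\},\qquad\psi=\max_{k\ge1}\,(nm^k)^{-\frac2{2+\kappa_k}}. \tag{5}$$

For $t=s$, these are the exponents in the abstract.

The estimator rests on the following identity. With $q_i=\lambda_iZ_i$, any positive function $\tilde\lambda_i$ and any integer $R\ge1$,

$$\sum_{k=1}^R(-1)^{k-1}\binom Rk\tilde\lambda_i^{-k}\,q_i\lambda_i^{k-1}=Z_i-Z_i\Big(1-\frac{\lambda_i}{\tilde\lambda_i}\Big)^R. \tag{6}$$

We estimate each product $q_i\lambda_i^{k-1}$ with very small bias. Averaging over time and fitting a network then reduce the variance. Put

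$$J=\tfrac12\log_2(1/\psi),\qquad R=\Big\lceil4\max\{1,D/t\}\frac{\log(nm)}{\log m}\Big\rceil,\qquad m'=\Big\lfloor\frac m{R+1}\Big\rfloor,$$

and choose disjoint groups $I_0,\dots,I_R\subset\{1,\dots,m\}$ of size $m'$.

1. *Pilot.* Let $\nu_0$ be the largest integer with $2^{\nu_0D}\le m^{1/4}$. Let $\tilde\lambda_i(x)$ be $\frac1{m'}\sum_{j\in I_0}\Pi_{\nu_0}(x,x_{ij})$, clipped to $[1/\mathcal A,\mathcal A]$.

2. *Reconstruction.* Put $w_{ij}=T_\ell y_{ij}$ for $j\in I_1$, and $w_{ij}=1$ otherwise. Let $\mathcal T$ be the set of tuples $\tau=(\nu_1,\dots,\nu_k)$ of nonnegative integers with $1\le k\le R$ and $s\nu_1+t(\nu_2+\dots+\nu_k)\le J$. With $c_\tau=(-1)^{k-1}\binom Rk$, define
$$\hat U_{i\tau}(x)=\tilde\lambda_i(x)^{-k}\prod_{a=1}^k\Big\{\frac1{m'}\sum_{j\in I_a}\Delta_{\nu_a}(x,x_{ij})w_{ij}\Big\},\qquad\hat Z=\frac1n\sum_{i=1}^n\sum_{\tau\in\mathcal T}c_\tau\hat U_{i\tau}. \tag{7}$$

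3. *Network fit.* With $(L,r)$ as in (2), let $\hat f$ minimize $\|\hat Z-f\|_2^2$ over $T_B\mathcal F(L,r)$, up to an error $\psi$. A measurable choice exists among networks with rational weights.

**Theorem 1.** *Under Assumptions 1–4, for all sufficiently large $n$,*

$$\mathbb E\|\hat f-f^*\|_2^2\le Cv_n+\ell^{CR}\psi .$$

*The factor $\ell^{CR}$ is $(nm)^{o(1)}$. It is at most a power of $\log(nm)$ if $\mathcal A$ is bounded and $m\ge n^b$ for a fixed $b>0$.*

For the lower bound, let $\mathfrak R(\mu)$ be the minimax value of $\mathbb E\|\tilde f-f^*\|_2^2$ over the laws that satisfy Assumptions 1–3, $\mathbb E\gamma_i=0$ on $\mathcal X$, and $v_n\le B/n$. Let $\mathfrak R$ be the supremum of $\mathfrak R(\mu)$ over the measures satisfying Assumption 4. Whenever these quantities appear, $D\le d$ is an integer and $B$ is sufficiently large.

**Theorem 2.** *Fix $k\ge1$ and $(p,K)\in\mathcal P$. For all sufficiently large $n$,*

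$$\mathfrak R(\mu)\gtrsim\frac1n+(nm^k)^{-\frac2{2+\beta}},\qquad\beta=\frac{(k-1)D}{s_k}+\beta_0,$$

*in each of the following cases.*

**a.** *$\beta_0=K/\max\{p,s_k\}$, and $\mu$ is uniform on $[0,1]^D\times\{0\}^{d-D}$.*

**b.** *$\beta_0=\min\{K/p,\,D/s_k\}$, and $\mu$ is a suitable measure satisfying Assumption 4, which may depend on $n$ and $m$.*

*The bounds already hold for i.i.d. pairs $(\gamma_i,\lambda_i)$, i.i.d. Gaussian errors and $\mathcal A=2$.*

Take $t=s$ and $K/p=\kappa$. Then $\beta=\kappa_k$ in case b. Moreover, $\kappa_k$ is constant from $k^*=\lceil D/(s\kappa)\rceil$ onward, so only $k\le k^*$ matter in (5). The two theorems therefore match.

**Corollary 3 (Minimax rate).** *If $t=s$, then*

$$\frac1n+\psi\ \lesssim\ \mathfrak R\ \lesssim\ \frac1n+\ell^{CR}\psi .$$

*The same bounds hold for the uniform measure on the cube if a pair attaining $\kappa$ has $K=D$, as for Hölder classes, or has $p\ge ks$ for a maximizing $k$ in (5).*

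For $t>s$, the bounds match whenever a maximizing $k$ satisfies $\kappa s_k\le D$.

Madrid Padilla et al. (2024) obtain the rate $n^{-1}+(nm)^{-2/(2+\kappa)}$, up to logarithms, when the locations are independent of the $\gamma_i$. Their conditions are weaker than ours in other respects: the errors may be mixing, the marginal design law is unknown, and the $\gamma_i$ need not be smooth.

Earlier corrections for informative locations take different routes. Xu et al. (2022) correct the mean of replicated marked point processes when the marks and the log-intensity are jointly Gaussian. Sang et al. (2022) reweight by an intensity that is explained by the observed history. In econometric terms, (1) is a nonseparable panel model and $f^*$ is its average structural function. Chernozhukov et al. (2013) bound this function for discrete regressors, and Chernozhukov et al. (2026) estimate average effects from individual ridge regressions.

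The technically closest work concerns nonlinear functionals of a single distribution. Expansion around a pilot, with multilinear terms estimated at several resolutions, goes back to Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008). We use a separate subsample for each factor as in Newey and Robins (2018), and $\mathcal T$ is an index set of the type introduced by Smolyak (1963). Formally setting $n=1$ in our term $k=2$, for a Hölder mean with $p\ge s+t$, gives the square of the rate of Kennedy et al. (2024) for heterogeneous treatment effects. Our lower bound uses moment matching and cellwise mixtures, as in Lepski et al. (1999) and Robins et al. (2009).

The difference here is that the nuisance functions are drawn afresh at every time. Replication reduces the variance but leaves the bias, so terms of arbitrarily high order can determine the rate.

### 3.2 Functional Regression with Informative Observations

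Suppose that the mean has no structure beyond that of the surfaces. For exogenous designs on an interval, Cai and Yuan (2011) found the rate $n^{-1}+(nm)^{-2s/(2s+1)}$. Their exponent survives preferential sampling.

**Corollary 4.** *Suppose that Assumptions 1, 2 and 4 hold, and compute $\hat Z$ with $\psi=(nm)^{-2s/(2s+D)}$. For all sufficiently large $n$,*

$$\mathbb E\|\hat Z-f^*\|_2^2\le2v_n+\ell^{CR}(nm)^{-\frac{2s}{2s+D}}.$$

When $m$ is a small power of $n$ and $v_n\lesssim1/n$, this is far below $m^{-2s/D}$. The latter is the squared error of recovering one surface on the cube from $m$ noiseless values.

### 3.3 Model with Log-Gaussian Sampling Densities

The Gaussian fields of Diggle et al. (2010) are unbounded. They are covered because $\mathcal A$ may grow.

**Corollary 5.** *Suppose that Assumptions 1, 3 and 4 hold, with $m\le m_i\le Bm$ and $m\ge n^b$ for some $b>0$. Let $\lambda_i\propto\exp(\Gamma_i)$, where $\|\gamma_i\|_{C^s}$ and $\|\Gamma_i\|_{C^t}$, $t\ge s$, have sub-Gaussian tails uniformly in $i$ and $n$. If $\mathcal A=\exp\{C_0\sqrt{\log(nm)}\}$ with $C_0$ large, then*

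$$\mathbb E\|\hat f-f^*\|_2^2\lesssim v_n+\psi\exp\{C\sqrt{\log(nm)}\}.$$

By Fernique's theorem, the tail condition holds for identically distributed Gaussian fields with paths in these Hölder spaces, whatever their cross-dependence.

### 3.4 Summary of Rates and Dominant Regimes

**Corollary 6.** *Let $m\asymp n^b$ with $b>0$, and put*
$$b^*=\max\Big\{\frac\kappa2,\ \frac\kappa4+\frac D{4(s+t)}\Big\}.$$

**a.** *For every $t\ge s$, $\mathfrak R=n^{-1+o(1)}$ if and only if $b\ge b^*$. If $b>b^*$, then $\mathfrak R\asymp1/n$.*

**b.** *Let $t=s$. Each term of (5) with $2\le k\le k^*$ strictly dominates $1/n$ and all other terms on a nonempty interval of $b$. The term $k=1$ does so if and only if $\kappa>D/(2s)$.*

Table 1 shows a planar example. The exogenous rate has two regimes, while the rate under preferential sampling has four.

**Table 1.** Minimax rates, up to logarithms, for a twice differentiable mean on the unit square with uniform $\mu$, bounded $\mathcal A$, $s=t=1/2$ and $m\asymp n^b$.

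| Range of $b$ | Preferential sampling (this work) | Exogenous locations (related work) |
|---|---|---|
| $(0,1/14]$ | $(nm^4)^{-1/3}$ | $(nm)^{-2/3}$ |
| $[1/14,2/11]$ | $(nm^3)^{-6/17}$ | $(nm)^{-2/3}$ |
| $[2/11,1/2]$ | $(nm^2)^{-2/5}$ | $(nm)^{-2/3}$ |
| $[1/2,3/4]$ | $(nm^2)^{-2/5}$ | $n^{-1}$ |
| $[3/4,\infty)$ | $n^{-1}$ | $n^{-1}$ |

## 4 Theoretical Results for Manifold Data

Composition does not remove the dimension of the region from the rate. A low-dimensional region does remove the ambient dimension.

**Theorem 7.** *Let $\mathcal X$ be a compact $D$-dimensional Lipschitz manifold in the sense of Kohler et al. (2023). Suppose that one of the following holds.*

**a.** *$\mathcal X$ is a smooth submanifold without boundary, and $\mu$ is its normalized volume.*

**b.** *$t\le1$, and every ball of radius $h\le1$ centered in $\mathcal X$ has $\mu$-measure at least $ch^D$.*

*If Assumptions 1 and 2 hold and $\|f^*\|_{C^p(\mathbb R^d)}\le B$ for some $p\ge s$, then the bound of Theorem 1 holds with $\kappa=D/p$ and the wide architecture.*

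## 5 Conclusion

When the surfaces and the sampling densities have the same smoothness, the mean can be estimated at the rate $1/n+\psi$ without a model for their dependence. This rate is optimal up to the factor $\ell^{CR}$.

The exact exponent is not determined here in three cases:

- $t<s$;
- $t>s$, when the maximizing $k$ has $\kappa s_k>D$;
- the uniform measure on the cube, outside the cases listed in Corollary 3.

Our estimator also uses $s$, $t$, $\kappa$ and $\mathcal A$, and it requires a near-global least squares fit. Adaptation and numerical performance remain to be studied.

---

# Supplementary Material

## S1 Outline of the Proof of Theorem 1

For $\tau=(\nu_1,\dots,\nu_k)\in\mathcal T$, let $U_{i\tau}$ be the conditional mean of $\hat U_{i\tau}$ given $\mathcal G_i$ and the pilot group at time $i$. Define

$$\xi_\tau=\frac1n\sum_{i=1}^n(\hat U_{i\tau}-U_{i\tau}),\qquad\rho_\nu=\max\Big\{1,\frac{2^{\nu D}}m\Big\},\qquad\nu^*=\max_a\nu_a,\qquad V_\tau=\frac{\prod_a\rho_{\nu_a}}{\rho_{\nu^*}}.$$

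Lemma S1 controls the bias. Lemmas S3 and S4 show that $\xi_\tau$ behaves like noise of variance $V_\tau/(nm)$ per coordinate; the finest level is absent from $V_\tau$. The number of relevant coordinates is $2^{\nu^*D}$ by Lemma S3, or the network size $W$ by Lemma S4. Lemma S2 shows that the smaller count always gives an error of at most $\psi$.

Throughout, $n$ is large, and $\Lambda$ denotes $\ell^{CR}$ with a constant $C$ that may change between occurrences. Since $1/(nm)\le\psi\le1$, we have $J\le\ell$. Also $R\le\ell$, $m'\ge m/(C\ell)$ and $\sum_\tau|c_\tau|\le\Lambda$. Finally $\Lambda=(nm)^{o(1)}$, because $R\log\ell=o(\log(nm))$.

Assumption 4b gives $\Pi_\nu(x,x)\le B/\mu(Q)$ for $x\in Q\in\mathcal Q_\nu$. By Cauchy–Schwarz and Assumption 4a,

$$|\Pi_\nu(x,z)|\le\frac{B\,1\{z\in Q\}}{\mu(Q)}\le B^22^{\nu D},\qquad\int|\Delta_\nu(x,z)|\,\mu(dz)\le2B. \tag{8}$$

The kernels are symmetric. Since $\Pi_\nu$ reproduces $\mathcal V_Q$, (8) and Assumption 4c give

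$$\|\Pi_\nu g-g\|_\infty+\|\Delta_\nu g\|_\infty\le C2^{-\nu\alpha}\|g\|_{C^\alpha},\qquad\alpha\in\{s,t\}. \tag{9}$$

## S2 Proof of Theorem 1

### S2.1 Preliminary Results

**Lemma S1 (Bias).** *For every $i$, $\ \mathbb E\big\|\sum_\tau c_\tau U_{i\tau}-Z_i\big\|_2^2\le\Lambda\psi$.*

*Proof.* **Step 1.** The groups are conditionally independent, so

$$U_{i\tau}=\tilde\lambda_i^{-k}\,\Delta_{\nu_1}q_i'\prod_{a=2}^k\Delta_{\nu_a}\lambda_i,\qquad q_i'(x)=\lambda_i(x)\,\mathbb E(T_\ell y_{ij}\mid\mathcal G_i,x_{ij}=x).$$

As $|Z_i|\le\ell/2$ and the errors are sub-Gaussian, $|q_i'-q_i|\le C\ell e^{-c\ell^2}$ $\mu$-almost everywhere. By (8), replacing $q_i'$ with $q_i$ changes $\sum_\tau c_\tau U_{i\tau}$ by at most $\Lambda e^{-c\ell^2}\le\sqrt\psi$.

**Step 2.** We have $\|q_i\|_{C^s}\le C\ell^2$. By (9), $q_i\lambda_i^{k-1}$ is the absolutely convergent sum of $\Delta_{\nu_1}q_i\prod_{a\ge2}\Delta_{\nu_a}\lambda_i$ over all $k$-tuples. A tuple of weight $u=s\nu_1+t(\nu_2+\dots+\nu_k)$ contributes at most $\Lambda2^{-u}$. If $u>J$, then $2^{-u}\le2^{1-J}2^{-u/\ell}$, because $J\le\ell$. The sum of $2^{-u/\ell}$ over all $k$-tuples is at most $(C\ell)^k$. Hence $\sum_\tau c_\tau U_{i\tau}$ differs from the left side of (6) by at most $\Lambda\sqrt\psi$.

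**Step 3.** Fix $x$. Given $\mathcal G_i$, the unclipped pilot averages $m'$ i.i.d. variables bounded by $B^2m^{1/4}$. By (9), its bias is at most $C\ell m^{-t/(4D)}$. Hoeffding's inequality bounds its fluctuation by $m^{-1/6}$, except with probability $2\exp(-cm'm^{-5/6})\le e^{-\ell^2}$. Clipping does not increase the error.

Since $\ell=m^{o(1)}$, outside this event

$$|1-\lambda_i(x)/\tilde\lambda_i(x)|\le m^{-c_0},\qquad c_0=\min\{1,t/D\}/8 .$$

The left side is always at most $\ell^2$. By the choice of $R$, the remainder in (6) therefore has second moment at most $\ell^2(m^{-2c_0R}+\ell^{4R}e^{-\ell^2})\le2\ell^2/(nm)$. Integrating over $x$ completes the proof. ∎

**Lemma S2 (Balance of levels).** *Every $\tau\in\mathcal T$ satisfies*
$$\frac{V_\tau}{nm}\min\{W,\,2^{\nu^*D}\}\le\psi .$$

*Proof.* Remove one largest entry of $\tau$. Suppose that $j-1$ of the remaining entries have $2^{\nu D}>m$, and let $\Sigma$ be their sum. Then $V_\tau=2^{D\Sigma}m^{1-j}$. Since $s\le t$, moving the weight $s$ to the largest entry does not increase the weight of the tuple. Hence

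$$s\nu^*+t\Sigma\le J,\qquad\Sigma\le(j-1)\nu^* .$$

These inequalities give $\Sigma\le(j-1)J/s_j$. With $z=\min\{\kappa J,D\nu^*\}$, the first also gives $D\Sigma\le(DJ-sz)/t$. Using $z\le\kappa J$ and $1-s/t\ge0$, we obtain

$$D\Sigma+z\le\min\Big\{\kappa+\frac{(j-1)D}{s_j},\ \frac Dt+\Big(1-\frac st\Big)\kappa\Big\}J=\kappa_jJ .$$

Since $W=2^{\kappa J}$, the quantity in the lemma equals $2^{D\Sigma+z}/(nm^j)$. It is thus at most $\psi^{-\kappa_j/2}/(nm^j)$, which is at most $\psi$ by (5). ∎

### S2.2 Proof of Theorem 1

**Step 1.** Let $\mathcal T_1$ contain the tuples with $2^{\nu^*D}\le W$, and let $\mathcal T_2=\mathcal T\setminus\mathcal T_1$. With $\bar f$ from (3), write

$$\hat Z-\bar f=\bar\gamma+E+\sum_{\tau\in\mathcal T_2}c_\tau\xi_\tau,$$

where

$$E=f^*-\bar f+\frac1n\sum_i\Big(\sum_\tau c_\tau U_{i\tau}-Z_i\Big)+\sum_{\tau\in\mathcal T_1}c_\tau\xi_\tau .$$

Lemmas S1, S2 and S3, with Minkowski's inequality, give $\mathbb E\|E\|_2^2\le\Lambda\psi$.

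**Step 2.** Let $\eta=(nm)^{-1-D/s}$. By (2) and (4), the set $T_B\mathcal F(L,r)-\bar f$ contains an $\eta$-net of log-cardinality at most $CW\ell^4$.

For $g$ in this net and an integer $e\ge0$, put

$$g_{e,\pm}=\frac{2^e}{2B}\,g_\pm\,1\{B2^{-e}<|g|\le2B2^{-e}\}.$$

Then $0\le g_{e,\pm}\le1$, and $\|g_{e,\pm}\|_1\le4^e\|g\|_2^2/B^2$ by Markov's inequality. Moreover, $g$ is uniformly within $\eta$ of $\sum_{e\le C\ell}2B2^{-e}(g_{e,+}-g_{e,-})$.

Apply Lemma S4 with $u=W\ell^5$ to all these functions and all $\tau\in\mathcal T_2$. For such tuples, Lemma S2 gives $WV_\tau/(nm)\le\psi$. By a union bound, with probability at least $1-2/(nm)$,

$$|\langle\xi_\tau,f-\bar f\rangle|\le\Lambda\big(\sqrt\psi\,\|f-\bar f\|_2+\psi\big)+2\eta\|\xi_\tau\|_2 \tag{10}$$

for all $\tau\in\mathcal T_2$ and all $f\in T_B\mathcal F(L,r)$.

**Step 3.** Put $g=\hat f-\bar f$. The definition of $\hat f$ gives $\|g\|_2^2\le2\langle\hat Z-\bar f,g\rangle+\psi$. On the event (10), the Cauchy–Schwarz and Young inequalities yield

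$$\|g\|_2^2\le C\|\bar\gamma\|_2^2+C\|E\|_2^2+\Lambda\psi+C\eta\sum_{\tau\in\mathcal T_2}|c_\tau|\,\|\xi_\tau\|_2 .$$

Every tuple satisfies

$$V_\tau2^{\nu^*D}\le2^{D\sum_a\nu_a}\le2^{DJ/s}=\psi^{-D/(2s)}. \tag{11}$$

By Lemma S3 and the choice of $\eta$, the term containing $\eta$ therefore has expectation at most $\Lambda\psi$. Outside the event (10), use $\|g\|_2\le2B$. Taking expectations and using (3) proves the theorem. ∎

## S3 Deviation Bounds for Theorem 1

**Lemma S3.** *For every $\tau\in\mathcal T$, $\ \mathbb E\|\xi_\tau\|_2^2\le\Lambda V_\tau2^{\nu^*D}/(nm)$.*

*Proof.* Fix $x$, and condition on $\mathcal G_i$ and the pilot group. By (8), the $a$th factor in braces in (7) has variance at most $C\ell^42^{\nu_aD}/m$ and second moment at most $C\ell^4\rho_{\nu_a}$. The factors are independent, so the conditional variance of $\hat U_{i\tau}(x)$ is at most

$$\Lambda\sum_{a}\frac{2^{\nu_aD}}m\prod_{a'\ne a}\rho_{\nu_{a'}}\le\Lambda\,\frac{V_\tau2^{\nu^*D}}m .$$

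The inequality holds because $2^{\nu D}/\rho_\nu$ is nondecreasing in $\nu$. The summands of $\xi_\tau(x)$ are martingale differences, so their variances add. Integrate over $x$. ∎

Let $\mathcal E$ be the event that

$$\#\{j\in I_a:x_{ij}\in Q\}\le2\ell m'\mu(Q)+\ell^2 \tag{12}$$

for all $i\le n$, $1\le a\le R$, $\nu\le J/s$ and $Q\in\mathcal Q_\nu$. Each count is conditionally binomial with mean at most $\ell m'\mu(Q)$. A binomial variable $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$, so each inequality fails with probability at most $e^{-\ell^2}$. There are at most $(nm)^C$ inequalities, and hence $\mathbb P(\mathcal E^c)\le1/(nm)$.

**Lemma S4.** *Let $\tau\in\mathcal T$, let $g:\mathcal X\to[0,1]$ be deterministic, let $u>0$, and put $\delta=V_\tau u/(nm)$. Then*

$$\mathbb P\Big(\mathcal E\cap\Big\{|\langle\xi_\tau,g\rangle|>\Lambda\big(\sqrt{\delta\|g\|_1}+\delta\big)\Big\}\Big)\le\Lambda e^{-u}.$$

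*Proof.* **Step 1.** Split each $\Delta_{\nu_a}(x,x_{ij})w_{ij}$ into its positive and negative parts. This writes $\hat U_{i\tau}$ as a signed sum of $2^k$ nonnegative products, and it suffices to treat one of them. Relabel the factors, together with their groups, so that $\nu_k=\nu^*$.

For $j\in I_a$, let $H_{ij}(x)$ be the chosen part. Let $\hat F_{ia}$ be its average over $I_a$, and let $F_{ia}=\mathbb E(\hat F_{ia}\mid\mathcal G_i)$. By (8),

$$\int H_{ij}\,d\mu\le C\ell,\qquad\|F_{ia}\|_\infty\le C\ell^2 .$$

If group $I_a$ satisfies (12) at time $i$, then also $\|\hat F_{ia}\|_\infty\le C\ell^4\rho_{\nu_a}$.

For $0\le a\le k$, define

$$S_a=\frac1n\sum_{i=1}^n\int g\,\tilde\lambda_i^{-k}\prod_{a'\le a}\hat F_{ia'}\prod_{a'>a}F_{ia'}\,d\mu .$$

We must bound $|S_k-S_0|$. Note that $S_0\le\Lambda\|g\|_1$.

**Step 2.** Fix $a\ge1$. Then $S_a=\sum_i\sum_{j\in I_a}X_{ij}$, where

$$X_{ij}=\frac1{nm'}\int g\,\tilde\lambda_i^{-k}H_{ij}\prod_{a'<a}\hat F_{ia'}\prod_{a'>a}F_{ia'}\,d\mu\ \ge0 .$$

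At each time $i$, first reveal $\mathcal G_i$ and the groups $I_0,\dots,I_{a-1}$. Then reveal the observations of $I_a$ one at a time. In this filtration, the conditional means of the $X_{ij}$ sum to $S_{a-1}$.

Multiply $X_{ij}$ by the predictable indicator that $I_1,\dots,I_{a-1}$ satisfy (12) at time $i$, and call the result $X_{ij}'$. On $\mathcal E$, this changes neither the variables nor their conditional means. The product over $a'<a$ never contains the $k$th factor, so

$$0\le X_{ij}'\le\Xi:=\Lambda V_\tau/(nm).$$

For $z\in(0,1]$ and $x\in[0,1]$, we have $e^{\pm zx}\le1+(\pm z+z^2)x$. Write $\bar X_{ij}$ for the conditional mean of $X'_{ij}$. It follows that

$$\exp\Big[\Xi^{-1}\sum\big\{\pm z(X_{ij}'-\bar X_{ij})-z^2\bar X_{ij}\big\}\Big]$$

is a supermartingale. By Markov's inequality, on $\mathcal E$ and outside an event of probability $2e^{-u}$,

$$|S_a-S_{a-1}|\le zS_{a-1}+\Xi u/z. \tag{13}$$

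**Step 3.** Suppose that (13) holds for all $a$. Then $S_a+\Xi u/z^2$ at most doubles at each step, and so

$$|S_k-S_0|\le2^k(zS_0+\Xi u/z)\le\Lambda\big(z\|g\|_1+\delta/z\big).$$

The deterministic choice $z=\min\{1,\sqrt{\delta/\|g\|_1}\}$ proves the lemma. ∎

## S4 Proof of Theorem 2

We take $\sigma=1$, which affects only constants, and use standard Gaussian errors. All functions depend on the first $D$ coordinates only, so we may take $d=D$. As $B$ is large, $\mathcal H(l,\mathcal P)$ contains every $g(x^{(1)},\dots,x^{(K)})$ with $\|g\|_{C^p(\mathbb R^K)}\le1$: the lower levels pass on the coordinates unchanged.

### S4.1 Reductions

Take $\lambda_i=1$, and let $Z_i$ be a spatially constant random sign with mean $\pm1/(4\sqrt n)$. Le Cam's two-point bound gives the term $1/n$ for every $\mu$, even if the signs are observed.

Next, put $\varepsilon=(nm^k)^{-1/(2+\beta)}$. Let $h$ be the largest integer power of two with $h\le\varepsilon^{1/s_k}$, and let $N=h^{-D}$. Then

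$$nm^k\varepsilon^2=\varepsilon^{-\beta}\le N^{k-1}\varepsilon^{-\beta_0}. \tag{14}$$

If $k=1$ or $N\le m$, then (14) and $\beta_0\le K/p$ imply $\varepsilon^2\le(nm)^{-2p/(2p+K)}$. This is the classical lower bound for $p$-smooth regression in $K$ variables from $O(nm)$ observations (Stone, 1982). It applies with $\gamma_i=0$, $\lambda_i=1$ and uniform $\mu$. We therefore assume $k\ge2$ and $N>m$.

### S4.2 The Experiment in One Cell

Fix smooth functions $\varphi,\chi:\mathbb R^D\to[0,1]$ supported in $(0,1)^D$, with $\chi=1$ on $[1/4,3/4]^D$ and $\varphi=1$ on the support of $\chi$. For a cube $Q$ of side $h$, let $\varphi_Q,\chi_Q$ be their rescalings to $Q$. Put $\delta_1=c_1h^s$ and $\delta_2=c_1h^t$, where $c_1\le1/k$ will be small.

For $|\theta|\le1/2$, draw $(u,\zeta)\in\{1,\dots,k\}\times\{-1,1\}$ with probabilities

$$\frac{1+\theta\zeta\pi(u)}{2k},\qquad\pi(u)=\frac{(-1)^{u-1}}{2^{k-1}}\binom{k-1}{u-1}\frac1{1+\delta_2u}.$$

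Note that $|\pi|\le1$. On $Q$, set

$$G=1+\delta_2u\varphi_Q,\qquad Z=\delta_1\zeta\chi_Q. \tag{15}$$

The partial fraction identity $\sum_{j=0}^a(-1)^j\binom aj(x+j)^{-1}=a!/\prod_{j=0}^a(x+j)$ gives

$$\mathbb EZ=A\theta\chi_Q,\qquad A=\frac{(k-1)!\,\delta_1\delta_2^{k-1}}{k2^{k-1}\prod_{u=1}^k(1+\delta_2u)}\asymp c_1^kh^{s_k}. \tag{16}$$

Let $\bar m=4Bm$. Given $(u,\zeta)$, observe a Poisson process on $Q$ with intensity $\bar mG\,d\mu$ and independent marks $y\sim N(Z(x),1)$. Let $P_\theta$ be the law of this observation after averaging over $(u,\zeta)$.

**Lemma S5.** *If $\mu(Q)\le1/N$, then for $|\theta|,|\theta'|\le1/2$,*
$$\mathrm{KL}(P_\theta\|P_{\theta'})\le Cc_1^{2k}h^{2s_k}(m/N)^k,$$
*where $C$ does not depend on $c_1$.*

*Proof.* Let $P^\circ$ be the law corresponding to $G=1$ and $Z=0$. For a configuration of $q$ marked points $(x_j,y_j)$, put

$$\alpha=\bar m\int\varphi_Q\,d\mu\le\frac{4Bm}N,\qquad S=\delta_1\sum_j\chi_Q(x_j)y_j,\qquad\Sigma=\delta_1^2\sum_j\chi_Q(x_j)^2,$$

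and $\Phi(z)=e^{-\alpha z}\prod_j\{1+z\varphi_Q(x_j)\}$. Given $(u,\zeta)$, the likelihood ratio to $P^\circ$ is $\Phi(\delta_2u)e^{\zeta S-\Sigma/2}$. Hence $dP_\theta/dP^\circ=\mathcal L_0+\theta\mathcal L_1$, where

$$\mathcal L_0=\frac{e^{-\Sigma/2}\cosh S}k\sum_{u=1}^k\Phi(\delta_2u),\qquad\mathcal L_1=\frac{e^{-\Sigma/2}\sinh S}k\sum_{u=1}^k\pi(u)\Phi(\delta_2u).$$

We have $|\mathcal L_1|\le\mathcal L_0$ and $\mathcal L_0\ge e^{-4B}e^{-\Sigma/2}$. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives

$$\mathrm{KL}(P_\theta\|P_{\theta'})\le2\,\mathbb E^\circ(\mathcal L_1^2/\mathcal L_0).$$

If $\chi_Q$ vanishes at all $q$ points, then $S=0$ and $\mathcal L_1=0$. Otherwise $\varphi_Q=1$ at some point. In that case $\Phi(z)=(1+z)F(z)$, where $F$ is $e^{-\alpha z}$ times a product of $q-1$ linear factors. The factor $1+z$ cancels the denominator of $\pi$. Thus $\sum_u\pi(u)\Phi(\delta_2u)$ is a constant multiple of a difference of $F$ of order $k-1$ and step $\delta_2$.

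In Leibniz's formula for $F^{(k-1)}$, at least $(k-q)_+$ derivatives must fall on $e^{-\alpha z}$. Consequently,

$$\Big|\sum_u\pi(u)\Phi(\delta_2u)\Big|\le\delta_2^{k-1}\sup_{[0,1]}|F^{(k-1)}|\le C^q\delta_2^{k-1}(m/N)^{(k-q)_+}.$$

Under $P^\circ$ and given the locations, $S\sim N(0,\Sigma)$. So $\sinh^2S$ has conditional mean $(e^{2\Sigma}-1)/2\le C^q\delta_1^2$. The probability of $q$ points is at most $(4Bm/N)^q/q!$. Therefore

$$\mathbb E^\circ\frac{\mathcal L_1^2}{\mathcal L_0}\le\delta_1^2\delta_2^{2k-2}\sum_{q\ge1}\frac{C^q}{q!}\Big(\frac mN\Big)^{q+2(k-q)_+}.$$

The lemma follows because $m/N\le1$ and $q+2(k-q)_+\ge k$. ∎

### S4.3 The Hypotheses

Let $H$ be a power of two, specified below, and divide $[0,1]^K$ into $M=H^{-K}$ cubes $w$ of side $H$. Let $\phi_w$ be the rescaling to $w$ of a $K$-dimensional version of $\chi$. Some of the cubes will be declared active. For signs $\omega=(\omega_w)$, put

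$$\Theta_\omega(x)=\tfrac12\sum_{w\text{ active}}\omega_w\phi_w(x^{(1)},\dots,x^{(K)}).$$

Independently at each time, we take a grid of mesh $h$ and build $G_i$ and $Z_i$ from (15), independently across its cubes $Q$, with parameters $\theta_Q$. We set $\lambda_i=G_i/\int G_i\,d\mu$. The bumps have disjoint supports. For small $c_1$, it follows that $\|Z_i\|_{C^s}\le1$, $G_i\ge1$ and $\|G_i\|_{C^t}\le2$. Thus Assumption 2a holds with $\mathcal A=2$.

**Case a.** Let $H$ be the smallest power of two with $H\ge\max\{4h,h^{s_k/p}\}$, and declare all $w$ active. At each time, shift the grid by an independent uniform vector in $[0,h)^D$. Let $\theta_Q$ be the value of $\Theta_\omega$ at the center of $Q$. By (16),

$$f^*_\omega(x):=\mathbb EZ_i(x)=A\int_{[0,1]^D}\chi(v)\,\Theta_\omega\big(x+h(\tfrac12\mathbf 1-v)\big)\,dv .$$

The random shift has removed the oscillation at scale $h$, and $f_\omega^*$ depends on only $K$ coordinates. Let $E_w$ be the set of points whose first $K$ coordinates lie in the central cube of $w$ of side $H/4$. Then $\mu(E_w)=4^{-K}/M$, and $f_\omega^*=\frac12A\omega_w\int\chi$ on $E_w$.

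**Case b.** If $p\ge s_k$, the claim follows from case a. Otherwise, let $H$ be the smallest power of two with $H\ge\max\{h^{D/K},h^{s_k/p}\}$. Then $H\le h$, and $N/M$ is a positive integer.

Use the unshifted grid. Each $K$-dimensional grid cube of side $h$ contains $(h/H)^K$ cubes $w$, and it is the projection of $h^{K-D}$ grid cubes $Q$. Assign $N/M$ of these $Q$ to each such $w$. In each $Q$ place one site, whose first $K$ coordinates are the center of its assigned $w$ and whose other coordinates are central in $Q$. Let $\mathcal X$ be the set of these $N$ sites, and let $\mu$ be uniform on it. This measure satisfies Assumption 4 by Lemma S6.

Declare $w$ active if its center lies in the closed central cube of side $h/2$ of the $K$-dimensional grid cube containing it. At least $2^{-K}M$ cubes are active, and $\chi_Q=1$ at their sites. Let $\theta_Q$ be the value of $\Theta_\omega$ at the site of $Q$, and put $f_\omega^*=A\Theta_\omega$. By (16), $\mathbb EZ_i=f_\omega^*$ on $\mathcal X$. For active $w$, the set $E_w$ of its sites has $\mu(E_w)=1/M$, and $f_\omega^*=A\omega_w/2$ on it.

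In both cases, $M\asymp\varepsilon^{-\beta_0}$ and $\|f_\omega^*\|_{C^p(\mathbb R^K)}\le CAH^{-p}\le1$ for small $c_1$. The fields $\gamma_i=Z_i-f_\omega^*$ are i.i.d. and centered on $\mathcal X$, and $v_n\le1/n$. All the hypotheses therefore belong to the model.

### S4.4 Completion of the Proof

Consider first the Poisson observations on the whole region, with any shifts revealed. Given the shifts, they are independent across times and cubes. Changing one sign $\omega_w$ changes $\theta_Q$ in at most $CN/M$ cubes per time. By Lemma S5 and (14), the divergence between neighboring hypotheses is at most

$$Cc_1^{2k}\,n\,\frac NM\,\varepsilon^2\Big(\frac mN\Big)^k\le Cc_1^{2k}.$$

For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/4$.

Given the fields, the number of Poisson points at time $i$ has mean at least $4Bm$. It is smaller than $m_i$ with probability at most $e^{-m}$. Otherwise, a random ordered subsample of size $m_i$ has exactly the conditional law required by Assumption 1. The neighboring laws in model (1) are therefore within total variation distance $1/4+2ne^{-m}\le1/2$.

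The sets $E_w$ are disjoint and have total measure at least $4^{-K}$. On $E_w$, the two possible values of $f_\omega^*$ differ by at least $cA$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\mathfrak R(\mu)\gtrsim A^2\asymp\varepsilon^2$. ∎

## S5 Additional Technical Results

**Lemma S6.** *Assumption 4 holds, for sufficiently large $B$, for each of the following measures:*

- *the uniform measure on $[0,1]^D$;*
- *the uniform measure on any set with one point in each cube of a dyadic grid of $[0,1]^D$, with $B$ independent of the set and the grid;*
- *the measures in Theorem 7.*

*Proof.* On the cube, use dyadic cubes and polynomials of degree less than $t$. Part b is the equivalence of norms on a finite-dimensional space, and part c is Taylor's theorem.

For a set of sites, consider a dyadic cube containing $a^D$ of them. The averages of $v^2$ over its sites and over the cube differ by at most $C/a$ times the supremum of $v^2$ on the cube. The preceding choice therefore works when $a$ exceeds a constant $a_0$. At all finer levels, use single sites and constants. A site then has mass at least $a_0^{-D}2^{-\nu D}$.

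For Theorem 7b, use constants on the Voronoi cells of a maximal $2^{-\nu}$-separated set. Each cell lies between concentric balls of $\mathcal X$ of radii $2^{-\nu}/3$ and $2^{-\nu}$. For Theorem 7a, do the same in geodesic distance at scale $c2^{-\nu}$, with $c$ below half the injectivity radius. Use polynomials of degree less than $t$ in normal coordinates. By compactness, these coordinates have uniformly bounded distortion and derivatives, so the argument for the cube applies. ∎

**Proof of Corollary 4.** Lemmas S1 and S3 use $\psi$ only through $J$ and the bounds $1/(nm)\le\psi\le1$. By Lemma S3 and (11), every tuple has $\mathbb E\|\xi_\tau\|_2^2\le\Lambda\psi^{-D/(2s)}/(nm)=\Lambda\psi$. With Lemma S1, this gives $\mathbb E\|\hat Z-f^*-\bar\gamma\|_2^2\le\Lambda\psi$. ∎

**Proof of Corollary 5.** Call time $i$ exceptional if one of the two norms exceeds $C_1\sqrt{\log(nm)}$. For large $C_1$, this has probability at most $(nm)^{-2}$. At each exceptional time, replace the observations by a fresh sample with $\gamma_i=0$ and $\lambda_i=1$, and adjoin this sample to the later $\sigma$-fields.

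All components of $f^*$ have smoothness at least $\max\{1,s\}$, so $\|f^*\|_{C^s}\le C$. The modified data thus satisfy Assumptions 1 and 2 with the stated $\mathcal A$. By Cauchy–Schwarz, their value of $v_n$ is at most twice the original one plus $C/(nm)$. They coincide with the original data except with probability $1/(nm)$, and the loss is at most $4B^2$. Since $R$ is bounded, Theorem 1 gives the claim. ∎

**Proof of Corollary 6.** **a.** The $k$th term of (5) is $O(1/n)$ exactly when $b\ge\kappa_k/(2k)$. For $k\ge2$, the inequality $s\le t$ gives $2(k-1)s_2\le ks_k$, and hence

$$\frac{\kappa_k}{2k}\le\frac\kappa4+\frac D{4s_2}.$$

Theorem 1 now gives both upper bounds. For necessity, apply Theorem 2b with $k=1$ if $\kappa s_2\ge D$, and with $k=2$ otherwise.

**b.** Put $\kappa_0=0$, so that $1/n$ is the term $k=0$. Let the largest term have order $n^{-e}$, and put $z=2b/e$. Then $2+\kappa_k-kz\le2/e$ for all $k$, with equality exactly for the dominant terms. These terms therefore maximize $\kappa_k-kz$. As $e$ is continuous in $b$ and lies in $[2s/(2s+D),1]$, the number $z$ takes every positive value.

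The increments $\kappa_k-\kappa_{k-1}$ are positive and strictly decreasing for $2\le k\le k^*$, and they vanish afterwards. For $k\ge2$, we also have

$$\kappa_{k+1}-\kappa_k\le\frac D{sk(k+1)}<\frac{\kappa_k}k .$$

Each $k$ with $2\le k\le k^*$ is thus the unique maximizer for $z$ slightly above $\kappa_{k+1}-\kappa_k$. The index $1$ is the unique maximizer for some $z$ exactly when $\kappa_2-\kappa_1<\kappa_1$, that is, when $\kappa>D/(2s)$. ∎

**Proof of Theorem 7.** Lemma S6 gives Assumption 4. The proof of Theorem 1 uses Assumption 3 only through (3), $\|f^*\|_\infty\le B$ and $\kappa\le D/s$. Theorem 2 of Kohler et al. (2023) provides (3) on $\mathcal X$ for the wide architecture with $\kappa=D/p$. ∎

## References

Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20.

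Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39.

Chernozhukov, V., Deaner, B., Gao, Y., Hausman, J. and Newey, W. (2026). Linear estimation of structural and causal effects for nonseparable panel data. arXiv:2607.28291.

Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.

Diggle, P., Menezes, R. and Su, T. (2010). Geostatistical inference under preferential sampling. *J. R. Stat. Soc. C* 59.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

Kennedy, E., Balakrishnan, S., Robins, J. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

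Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.

Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* 49.

Kohler, M., Langer, S. and Reif, U. (2023). Estimation of a regression function on a manifold by fully connected deep neural networks. *J. Statist. Plann. Inference* 222.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Madrid Padilla, C. M., Zhang, Z., Luo, X., Wang, D. and Madrid Padilla, O. H. (2024). Dense ReLU neural networks for temporal-spatial modeling. arXiv:2411.09961.

Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

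Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Sang, P., Kong, D. and Yang, S. (2022). Functional principal component analysis for longitudinal observations with sampling at random. arXiv:2203.14760.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.

Shaddick, G. and Zidek, J. (2014). A case study in preferential sampling: long term monitoring of air pollution in the UK. *Spatial Statistics* 9.

Smolyak, S. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* 148.

Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer.

Xu, G., Zhang, J., Li, Y. and Guan, Y. (2022). Bias-correction and test for mark-point dependence with replicated marked point processes. arXiv:2207.09931.

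Yan, S. and Yao, F. (2023). Nonparametric regression for repeated measurements with deep neural networks. arXiv:2302.13908.
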